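\documentstyle[aps,preprint]{revtex}
\begin{document}
\tightenlines

\title{Bounding the Coverage of Credible Belts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the Roe-Woodroofe theorem that the shortest
level $1-\epsilon$ credible interval for a non-negative normal mean,
under a flat prior, has frequentist coverage at least
$(1-\epsilon)/(1+\epsilon)$. The proof compares three areas under the
likelihood curve. It has no cases and does not solve for the endpoints.
A few more lines raise the bound to $(1-\epsilon)(1-\epsilon/2)$ for
every positive, symmetric error density. This improves the bound
$1-3\epsilon/2$ known for log-concave densities.
\end{abstract}

\section{Introduction}

We study a measurement $x=\theta+\Delta$ of a quantity $\theta\ge0$,
where the error $\Delta$ is standard normal. A flat prior on the
physical region leads to a shortest interval $[\ell(x),u(x)]$ of
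posterior probability $1-\epsilon$, where $0<\epsilon<1$. The question
is how often this interval contains the true value. Write
$$
C(\theta)=Prob_\theta[\ell(x)\le\theta\le u(x)]
$$
for its conventional coverage. The main theorem of Roe and Woodroofe
\cite{rw} is that
\begin{equation}
C(\theta)\ge{1-\epsilon\over1+\epsilon}
\qquad\mbox{for all }\theta\ge0. \label{eq:main}
\end{equation}
Our purpose is to simplify its proof. The Appendix contains the new
proof, a sharper bound, and proofs of the other two theorems of
\cite{rw}.

The next two sections review the existing arguments.

\section{The Roe-Woodroofe Argument}

Let $\phi$ and $\Phi$ be the density and distribution function of
$\Delta$. Roe and Woodroofe first solve for $d=u-x$. According as the
interval does or does not reach zero, $d$ equals
$$
d_1(x)=\Phi^{-1}[1-\epsilon\Phi(x)]\quad\mbox{or}\quad
d_2(x)=\Phi^{-1}\left[{1\over2}+{1\over2}(1-\epsilon)\Phi(x)\right].
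$$
They locate the change from one formula to the other at
$x=d_0=\Phi^{-1}[1/(1+\epsilon)]$. They then invert the belt to find
the range $x_\ell\le x\le x_u$ in which a given $\theta$ is covered,
and estimate its probability separately for $x_\ell\le d_0$ and
$x_\ell>d_0$.

This approach yields the exact coverage, and so is well suited to
numerical work. As a proof of (\ref{eq:main}), however, it requires two
divisions into cases and an inversion. Zhang and Woodroofe \cite{zw}
later obtained the same bound for an unknown variance.

\section{The Marchand-Strawderman Argument}

The simplest earlier proof known to us is that of Marchand and
Strawderman \cite{ms06}, which applies to a large class of symmetric
models. They also solve for $d$ in the two cases and determine when
each case occurs. Since $d_1$ decreases, $d_2$ increases, and both have
the fixed point $d_0$, they obtain $d=\max(d_1,d_2)\ge d_0$. Hence
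$\theta$ is covered whenever $|\Delta|\le d_0$. This comparison with an
interval of fixed width removes the inversion, and we borrow it for our
last step. Their treatment of asymmetric models \cite{ms13} uses the
same comparison, again starting from explicit endpoints.

Marchand, Strawderman, Bosa and Lmoudden \cite{msbl} showed, for
symmetric log-concave error densities, that
\begin{equation}
1-{3\epsilon\over2}\le\inf_{\theta\ge0}C(\theta)\le
1-{3\epsilon\over2}+{\epsilon^2\over1+\epsilon}. \label{eq:msbl}
\end{equation}
The lower bound is better than (\ref{eq:main}) when $\epsilon<1/3$.
Their proof inverts the belt and locates the minimum of $C$, using
implicit differentiation and inequalities for log-concave densities.
Duisters and Schmidt-Hieber \cite{dsh} review this work and its
extension by Ghashim, Marchand and Strawderman \cite{gms}, and obtain
related results for spike-and-slab priors.

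The proofs just described all begin by computing the interval. We will
see that this computation can be omitted.

\section{Bayesian Credible Intervals}

Only the definition of the interval is needed. The likelihood
$\phi(x-\theta)$ has area $\Phi(x)$ over the physical region, so the
flat prior gives the posterior density
$$
f(\theta|x)={\phi(x-\theta)\over\Phi(x)},\qquad\theta\ge0.
$$
This decreases with $|\theta-x|$. The set of highest density therefore
has the form
\begin{equation}
[\ell,u]=\{\theta\ge0:|\theta-x|\le d\},\qquad
\int_\ell^u\phi(x-\theta)\,d\theta=(1-\epsilon)\Phi(x).
\label{eq:def}
\end{equation}
There is exactly one such $d=d(x)>0$, because the posterior probability
of the set runs continuously from 0 to 1 as $d$ grows, and increases
strictly once it is positive. The set has positive length, so
$u=x+d>0$.

From now on $\phi$ may be any positive, even probability density, with
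the interval defined by (\ref{eq:def}). No further assumption is needed
for the coverage results. When $\phi(z)$ also decreases with $|z|$, as
for normal, Laplace or Cauchy errors, (\ref{eq:def}) is the shortest
credible interval.

\section{Frequentist Properties}

This section states the results and explains the constant in
(\ref{eq:main}). Complete proofs are in the Appendix.

\subsection{Conventional Coverage}

Continue the curve $\phi(x-\theta)/\Phi(x)$ to negative $\theta$, and
cut it at $x-d$ and $x+d$. The middle piece has area at least
$1-\epsilon$, since it includes the credible interval. The right tail
has area at most $\epsilon$, since it is posterior probability left out
of the interval. The left tail is its mirror image. Thus the share of
the middle piece in the total area is at least
$$
{1-\epsilon\over\epsilon+(1-\epsilon)+\epsilon}
={1-\epsilon\over1+\epsilon}.
$$
Whatever $x$ is observed, then, $[-d,d]$ contains this central fraction
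of the error distribution, and (\ref{eq:main}) follows.

The same two area comparisons also give
\begin{equation}
C(\theta)\ge(1-\epsilon)\left(1-{\epsilon\over2}\right)
=1-{3\epsilon\over2}+{\epsilon^2\over2}. \label{eq:sharp}
\end{equation}
For every $\epsilon$ this exceeds the lower bound in (\ref{eq:msbl}).
It also exceeds the bound in (\ref{eq:main}), since
$(1+\epsilon)(1-\epsilon/2)>1$. At the 90\% level, the lower bounds
(\ref{eq:main}), (\ref{eq:msbl}) and (\ref{eq:sharp}) are 0.818, 0.850
and 0.855. The true minimum for normal errors is about 0.859
\cite{msbl}.

\subsection{Modified and Conditional Coverage}

To reduce undercoverage, Roe and Woodroofe proposed replacing $u$ by
$$
u'(x)=\max[u(x),\,x+\Phi^{-1}(1-\epsilon/2)].
$$
For a given $\theta$, let
$$
x_\ell=\sup\{x:u(x)<\theta\},\qquad x_u=\inf\{x:\ell(x)>\theta\},
$$
with $x_\ell=-\infty$ if the first set is empty. For normal errors
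these are the edges of the belt, as in Section II. Their bound for the
modified interval is
\begin{equation}
Prob_\theta[\ell(x)\le\theta\le u'(x)]\ge
{1\over2}+{1\over2}(1-\epsilon)\Phi(x_u)
-\epsilon\min\left[{1\over2},\Phi(x_\ell)\right]. \label{eq:mod}
\end{equation}
It too follows directly from the area comparisons.

Their remaining theorem concerns an independent copy $\Delta'$ of the
error, with the observed $x$ held fixed. It says that
\begin{equation}
Prob[x-u\le\Delta'\le x-\ell\,|\,\Delta'\le x]=1-\epsilon,
\label{eq:cond}
\end{equation}
and that no shorter interval has this property. Their proof is already
a change of variable, and we include it only for completeness.

\section{Unknown Variance}

The proof of (\ref{eq:main}) also gives the theorem of Zhang and
Woodroofe. Let $x$ be normal with mean $\theta\ge0$ and variance
$\sigma^2$, and let $rS^2/\sigma^2$ be an independent chi-squared
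variable with $r$ degrees of freedom. Take the prior
$d\theta\,d\sigma/\sigma$. Integrating out $\sigma$ leaves a posterior
density proportional to $[(x-\theta)^2+rS^2]^{-(r+1)/2}$, so
$$
f(\theta|x,S)={h[(x-\theta)/S]\over S\,H(x/S)},\qquad\theta\ge0,
$$
where $h$ and $H$ are the Student density and distribution function
with $r$ degrees of freedom. The shortest credible interval has the
form $\{\theta\ge0:|\theta-x|\le dS\}$.

The continued curve is again symmetric about $x$. Cutting it at
$x\pm dS$ shows that $[-d,d]$ always contains the central fraction
$(1-\epsilon)/(1+\epsilon)$ of $H$. Since $(x-\theta)/S$ has sampling
distribution $H$, the coverage is at least this fraction for all
$\theta$ and $\sigma$.

\section{Concluding Remarks}

The Roe-Woodroofe bound rests on two inclusions of sets and a
reflection. In the notation of Section II, the inclusions say that
$d\ge d_1$ and $d\ge d_2$. The earlier proofs obtain this information
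by finding which of the two is an equality at each $x$. Both can
instead be read from the definition, and $\Phi(x)$ cancels between
them. This removes the two cases, the solution for the endpoints, the
location of the changeover, and the monotonicity and fixed point
argument.

We have not seen (\ref{eq:sharp}) in the literature. For log-concave
errors, (\ref{eq:msbl}) shows that it is within $\epsilon^2/2$ of the
true minimum. Unlike the analysis in \cite{msbl}, our proof does not
say where the minimum occurs. It also uses the fact that, for fixed
$\theta$, the error determines the observation, so we do not claim
(\ref{eq:sharp}) for an unknown variance. The Poisson coverage
statements of \cite{rw}, which are numerical or approximate, are not
treated here.

\appendix
\section*{Proofs of the Coverage Theorems}

\subsection{Conventional Coverage}

Put $p=\epsilon/(1+\epsilon)$, and recall that $d_0>0$ is the point
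with $\Phi(-d_0)=p$.

Theorem: {\it For every $\theta\ge0$,
$C(\theta)\ge(1-\epsilon)/(1+\epsilon)$.}

Proof: Fix $x$. The points $x\pm d$ divide the area under the curve
$\theta\mapsto\phi(x-\theta)$ into two tails, each of area
$t=\Phi(-d)$, and a middle piece of area $1-2t$. The middle piece
includes $[\ell,u]$, and the right tail lies in the physical region
outside $[\ell,u]$. So, by (\ref{eq:def}),
\begin{equation}
(1-\epsilon)\Phi(x)\le1-2t,\qquad t\le\epsilon\Phi(x).
\label{eq:areas}
\end{equation}
Hence $(1-\epsilon)t\le\epsilon(1-2t)$. That is, $t\le p$, or
$d(x)\ge d_0$. The true $\theta$ is therefore covered whenever
$|\Delta|\le d_0$, which has probability
$1-2p=(1-\epsilon)/(1+\epsilon)$.

\rightline{$\diamondsuit$}

This completes the proof of the main theorem. For the next two results,
fix the true $\theta\ge0$ and let $U=\Phi(\Delta)$, which is uniform on
$(0,1)$. The interval falls below $\theta$ exactly when $\Delta<-d$,
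that is, $U<t$. It falls above $\theta$ exactly when $\Delta>d$, that
is, $1-U<t$. Here $d$ and $t$ depend on $x=\theta+\Delta$.

Theorem: {\it For every $\theta\ge0$,
$C(\theta)\ge(1-\epsilon)(1-\epsilon/2)$.}

Proof: Let $\alpha$ and $\beta$ be the probabilities that the interval
falls below and above $\theta$. Since $t\le p$, we have $\alpha\le p$.
Put $s=\Phi(-\theta-d_0)$, so that $s\le p$.

Suppose that the interval falls below $\theta$. If $x\le-d_0$, then
(\ref{eq:areas}) gives $U<t\le\epsilon\Phi(x)\le\epsilon p$. If
$x>-d_0$, then $\Delta>-\theta-d_0$, and so $s<U<p$. Therefore
$$
\alpha\le\epsilon p+(p-s)=\epsilon-s.
$$

Suppose that the interval falls above $\theta$. Then $x>\theta+d_0$,
so $\Phi(x)>1-s$, and (\ref{eq:areas}) gives
$2(1-U)<2t\le1-(1-\epsilon)(1-s)$. Therefore
$$
2\beta\le\epsilon+(1-\epsilon)s
\le\epsilon+(1-\epsilon)(\epsilon-\alpha).
$$
Adding $2\alpha$ and using $(1+\epsilon)\alpha\le\epsilon$, we obtain
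$$
2[1-C(\theta)]=2(\alpha+\beta)
\le2\epsilon-\epsilon^2+(1+\epsilon)\alpha
\le3\epsilon-\epsilon^2.
$$

\rightline{$\diamondsuit$}

\subsection{Modified and Conditional Coverage}

Theorem: {\it For every $\theta\ge0$, the interval $[\ell,u']$
satisfies (\ref{eq:mod}).}

Proof: If $u'(x)<\theta$, then $U<\epsilon/2$ and $u(x)<\theta$. The
latter implies $x\le x_\ell$ and, by (\ref{eq:areas}),
$U<t\le\epsilon\Phi(x_\ell)$. This kind of miss thus has probability at
most $\epsilon\min[{1\over2},\Phi(x_\ell)]$. If $\ell(x)>\theta$, then
$x\ge x_u$ and, by (\ref{eq:areas}),
$$
1-U<t\le{1\over2}-{1\over2}(1-\epsilon)\Phi(x_u).
$$
The right side bounds the probability of this second kind of miss.
Subtracting both bounds from 1 gives (\ref{eq:mod}).

\rightline{$\diamondsuit$}

Theorem: {\it Equation (\ref{eq:cond}) holds for every $x$. If
$\phi(z)$ decreases with $|z|$, then no interval shorter than
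$[\ell,u]$ satisfies it.}

Proof: As in \cite{rw}, the substitution $z=x-\theta$ shows that, for
any interval $J$,
$$
Prob[x-\Delta'\in J\,|\,\Delta'\le x]=\int_J f(\theta|x)\,d\theta,
$$
where $f(\theta|x)=0$ for $\theta<0$. For $I=[\ell,u]$ the right side
is $1-\epsilon$. If it is also $1-\epsilon$ for $J$, then
$I\setminus J$ and $J\setminus I$ have equal posterior probability. The
posterior density is at least $c=\phi(d)/\Phi(x)>0$ on the first set
and at most $c$ on the second. The first set therefore has no greater
length than the second, and $I$ is no longer than $J$.

\rightline{$\diamondsuit$}

\end{document}
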